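# On the Reliability Function of Correlated Graph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In graph matching, the hidden vertex labels of an anonymized graph are recovered from a correlated labeled graph. Much is known about when the probability of failure vanishes. This paper asks how fast it can vanish. A pair of correlated Erdős–Rényi graphs with weighted edges is considered, and a strategy fails if it mislabels at least a fraction $\delta$ of the $n$ vertices. The smallest failure probability is shown to be $\exp\{-\binom n2(E(\delta)+o(1))\}$, where
$$E(\delta)=2\delta(1-\delta)c_2+\delta^2c_4$$
and $c_2,c_4$ are explicit functionals of the joint edge distribution. The formula is proved for every finite alphabet when $\delta\le 1/5$ and in the limit $\delta\to1$. It is proved for every $\delta$ under the Gaussian and the graph isomorphism models. An example shows that $1/5$ cannot be replaced by a constant larger than $2/5$. The exponent of maximum likelihood matching is also determined, and it is strictly smaller than $E(\delta)$ in all of these cases. The optimal exponent is attained by a strategy which outputs a center of the set of plausible labelings.

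## I. Introduction

Removing the names from a social network does little to protect its members when a second, public network describes the same people. By comparing the two patterns of connections, an attacker can restore many of the names [1]. The underlying inference task is called *graph matching*. It also arises in computer vision and in the comparison of biological networks. In such applications a few wrong labels are tolerable, and the event of concern is that a substantial fraction of them is wrong.

The standard model is the correlated Erdős–Rényi model [2]. Thresholds for exact recovery were obtained in [3], [4], and for Gaussian weights in [4], [5]. Thresholds for partial recovery and the recoverable fraction were studied in [4], [6], [7], and recently for inhomogeneous graphs in [8]. Shirani, Garg and Erkip [9] treated arbitrary finite edge alphabets by joint typicality. They bounded the probability that a wrong labeling is typical by a quantity exponentially small in $n^2$, and deduced sufficient conditions for matching a prescribed fraction of the vertices. They also drew an analogy with channel decoding. In that analogy the results above concern capacity, and the counterpart of the *reliability function* has, to our knowledge, not been determined.

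The closest earlier results compare two labelings at a time. This is how maximum likelihood (ML) matching is analyzed in [3], [4]. For database alignment, Cullina, Mittal and Kiyavash [10] identified the quantity which governs such a comparison. It is their cycle mutual information, which equals $2c_2$ in our notation. These arguments yield the exponent $(2\delta-\delta^2)c_2$, and we regard that bound as known. Error exponents for recovering a permutation have also been studied in the bee identification problem [11].

In this work, we show that two labelings are not the right obstruction. A strategy which hesitates between two labelings can follow each on half of the disputed vertices. It can no longer do so when the disputed vertices form many pairs of *twins*, each of which can be swapped independently of the others. The main task is to prove that twins are the most probable way to defeat every strategy. Our contributions are as follows:

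- We bound the probability that a weighted family of permutations of correlated sequences is simultaneously plausible, in terms of a sequence of exponents $c_k$. We prove that this sequence is concave.
- We introduce the *center matching* (CM) strategy. It attains the exponent $2\delta(1-\delta)c_2+\delta^2c_4$ for all finite alphabets when $\delta\le1/5$ or $\delta\to1$, and for all $\delta$ under the Gaussian and isomorphism models.
- We prove a matching converse, and show that the formula fails for some binary distributions when $2/5<\delta<1/2$.
- We show that the exponent of ML matching is exactly $(2\delta-\delta^2)c_2$, however ties are broken.

Sections II and III give the notation and the problem. Sections IV and V develop the analytic and combinatorial tools. Sections VI and VII treat finite alphabets and Gaussian weights. Section VIII contains the converse results, and Section IX concludes. The longer proofs are in the appendices.

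## II. Notation

Logarithms are natural, $0^0=1$, $a^+=\max(a,0)$ and $a^-=(-a)^+$. We write $[n]=\{1,\dots,n\}$, $N=\binom n2$ and $x^k=(x_1,\dots,x_k)$. The symbols $\operatorname{avg}_v$ and $\operatorname{avg}_{u,v}$ denote averages over $[n]$ and $[n]^2$. The uniform distribution on a set $A$ is $\mathsf u_A$.

A permutation $\pi\in S_n$ is identified with its matrix, and it acts on unordered pairs $e\subset[n]$. A *partial permutation matrix* is a zero-one matrix with at most one $1$ in each row and column. For $n\times n$ matrices, $\langle A,B\rangle=\frac1n\sum_{i,j}A_{ij}B_{ij}$. Thus $d(\pi,\sigma)=1-\langle\pi,\sigma\rangle$ is the normalized Hamming distance.

## III. Problem Formulation

Let $P$ be the joint distribution of two dependent random variables $X,Y$. It does not vary with $n$, except in Remark 1. In the *finite model*, the alphabets are finite and every letter has positive marginal probability. The *isomorphism model* is the special case $X=Y$. In the *Gaussian model*, $P$ is the density of two standard normal variables with correlation $\rho\in(0,1)$. In that model sums over edge values are integrals, and $I=-\frac12\log(1-\rho^2)$.

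**Definition 1 (Correlated Pair of Graphs).** A labeling $\pi$ is drawn uniformly from $S_n$. Given $\pi$, the edge attributes $x=(x_e)$ and $y=(y_e)$ of the two graphs have distribution
$$P_\pi(x,y)=\prod_eP(x_e,y_{\pi(e)}).$$

**Definition 2 (Matching Strategy).** A strategy maps $(x,y)$ to a labeling $\hat\sigma\in S_n$. For a fixed $\delta\in(0,1)$, its failure probability is $P_{\rm fail}=\Pr(d(\hat\sigma,\pi)\ge\delta)$. It *achieves the exponent* $E$ if $P_{\rm fail}\le e^{-N(E-o(1))}$.

As in [9], the output must be a bijection. No restriction is placed on running time.

**Definition 3 (Reliability Function).** The reliability function is
$$E(\delta)=\lim_{n\to\infty}-\frac1N\log\min P_{\rm fail},$$
whenever the limit exists. The minimum is over all strategies.

## IV. Confusable Permutations of Correlated Sequences

A strategy fails when several labelings explain the data comparably well. The smallest of several likelihoods is at most any weighted geometric mean of them. This leads us to study, for a doubly stochastic matrix $W$ of any size,
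$$Z(W)=\sum_{x,y}\prod_{i,j}P(x_i,y_j)^{W_{ij}}.$$

**Definition 4 (Confusion Exponents).** For $k\ge1$, let
$$c_k=-\frac1k\log\sum_{x^k,y^k}\prod_{i,j\in[k]}P(x_i,y_j)^{1/k}.$$
Let $Q_k$ be the distribution of $(X^k,Y^k)$ proportional to the summand. We also define
$$E^*(\delta)=2\delta(1-\delta)c_2+\delta^2c_4 .$$

**Example 1.** Always $c_1=0$. In the isomorphism model, $c_k=-\frac1k\log\sum_xP_X(x)^k$. In the Gaussian model, $c_k=(1-1/k)I$, as shown in Appendix B. In the erasure model of [9], each edge is present in the first graph with probability $p$ and is retained in the second with probability $s$. There,
$$e^{-kc_k}=(1-ps)^k+p^k-p^k(1-s)^k .$$

**Lemma 1.** In the finite model, the sequence $(c_k)_{k\ge1}$ is strictly increasing and concave. In particular, $c_3\ge(c_2+c_4)/2$ and $0<c_2<c_4\le3c_2$.

*Proof.* Appendix A.

**Definition 5 (Ambiguity Cost).** Let $q$ be a distribution on a finite set. In the finite model,
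$$\psi(q)=\max\Big\{\sum_A\lambda_Ac_{\min(|A|,4)}:\ q=\sum_A\lambda_A\mathsf u_A,\ \lambda_A\ge0\Big\},$$
where $A$ ranges over nonempty subsets. In the Gaussian model, $\psi(q)=I\,(1-\|q\|_2^2)$.

**Theorem 1.** If $W$ is doubly stochastic with rows $W_i$, then $Z(W)\le\exp\{-\sum_i\psi(W_i)\}$.

*Proof.* Appendix B.

When $W$ is the average of a $k$-fold derangement in the sense of [9], it is the normalized adjacency matrix of a regular bipartite graph. In that case the finite-alphabet bound follows from the work of Kahn, Galvin and Tetali [12]–[14]. Our extension to unequal weights uses the Hölder argument of Lubetzky and Zhao [15].

Let $h:[0,1]\to[0,1]$ be the piecewise linear function through $(0,1)$, $(\frac14,1)$, $(\frac13,\frac12)$, $(\frac12,0)$ and $(1,0)$.

**Lemma 2.** In the finite model, the following hold.

i) If $p=\max_iq_i$, then $\psi(q)\ge c_2\min(1,2-2p)+(c_4-c_2)h(p)$.

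ii) Let $\xi,\xi'$ be $\pm1$-valued functions and let $s=|\mathbb E_q\xi|+|\mathbb E_q\xi'|+|\mathbb E_q\xi\xi'|$. If $s\le1$, then $\psi(q)\ge c_2+(c_4-c_2)(1-s)$.

iii) $|\psi(q)-\psi(q')|\le12c_4\|q-q'\|_\infty$.

*Proof.* Appendix C.

## V. Remote Sets of Labelings

The next definition describes the sets of labelings which defeat every strategy. The terminology follows Cameron and Gadouleau [16].

**Definition 6 (Remote Set).** A set $\mathcal R\subseteq S_n$ is *$\delta$-remote* if for every $\sigma\in S_n$ there is $\pi\in\mathcal R$ with $d(\sigma,\pi)\ge\delta$.

**Example 2.** Two labelings at distance at least $2\delta$ form a $\delta$-remote set.

**Example 3 (Twins).** The group generated by $\lceil\delta n/2\rceil$ disjoint transpositions is $\delta$-remote. To see this, fix $\sigma$ and one transposed pair $\{a,b\}$. If $\sigma$ fixes $a$ or $b$, then by injectivity it disagrees with the transposition at both points. Otherwise it disagrees with the identity at both points. The choice can be made separately for each pair.

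**Definition 7 (Cost of a Random Labeling).** For a random labeling $\Pi$, let $q_{uv}$ be the distribution of $(\Pi(u),\Pi(v))$. The cost of $\Pi$ is $\Psi(\Pi)=\operatorname{avg}_{u,v}\psi(q_{uv})$.

A uniform element of the group in Example 3 has cost $E^*(\delta)+o(1)$. We wish to find an equally costly random labeling in every $\delta$-remote set. The following lemma supplies the candidate. It is a labeling which stays far from a random guess, although the guess is built from the labeling's own marginals.

**Lemma 3.** There is a universal sequence $\epsilon_n\to0$ with the following property. Let $\mathcal R$ be $\delta$-remote, and let $F$ be a continuous map from doubly stochastic to doubly substochastic $n\times n$ matrices. Then there are jointly distributed $\Pi\in\mathcal R$ and a partial permutation matrix $\Sigma$ such that, with $M=\mathbb E\Pi$:

i) $\langle\Sigma,\Pi\rangle\le1-\delta$ with probability one.

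ii) $\mathbb E|\langle A,\Sigma-F(M)\rangle|\le\epsilon_n$ for every fixed $A\in[-1,1]^{n\times n}$.

iii) $\operatorname{avg}_v\big|\mathbb E[\xi\,(\Sigma-F(M))_{vj_v}]\big|\le\epsilon_n$ for every random variable $\xi\in[-1,1]$ and all fixed $j_1,\dots,j_n\in[n]$.

*Proof.* Appendix D.

## VI. Matching Erdős–Rényi Graphs

### A. The Center Matching Strategy

Define
$$T(x,y)=\min_{\sigma\in S_n}\ \max_{\pi:\,d(\sigma,\pi)\ge\delta}P_\pi(x,y).$$
The CM strategy outputs a minimizing $\sigma$. In other words, it covers as many of the most likely labelings as possible, in order of likelihood, with one ball of radius $\delta$, and outputs the center. The rule is in the spirit of estimators built from tests [17]. Its output need not be typical, and may even have likelihood zero.

By the definition of $T$, the set
$$\mathcal R(x,y)=\{\pi:P_\pi(x,y)\ge T(x,y)\}$$
is $\delta$-remote.

**Proposition 1.** Suppose that whenever $T(x,y)>0$, the set $\mathcal R(x,y)$ supports a random labeling of cost at least $E-o(1)$, uniformly in $(x,y)$. Then the CM strategy achieves the exponent $E$. This holds in both the finite and the Gaussian model.

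*Proof.* Appendix E.

**Theorem 2.** In the finite model, the CM strategy achieves:

i) the exponent $E^*(\delta)$, for $0<\delta\le1/5$;

ii) the exponent $c_4(1-12(1-\delta))$, for $0<\delta<1$.

The proof is in Appendix F, and we outline part i) here. The cost of a pair of vertices has two parts. The first, $c_2$, is earned when the pair has two equally likely images. The second, $c_4-c_2$, is earned when it has four. If ambiguous vertices move together, the second part is lost. However, the random guess of Lemma 3 then labels many of those vertices correctly. Remoteness forces more than $\delta n$ vertices to be ambiguous, and the resulting gain in the first part exceeds the loss.

### B. Matching under the Isomorphism Model

When $X=Y$, the plausible labelings form a coset of the automorphism group of the graph. This structure removes the restriction on $\delta$.

**Theorem 3.** In the isomorphism model, the CM strategy achieves $E^*(\delta)$ for every $\delta\in(0,1)$.

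*Proof.* Appendix G.

## VII. Matching Graphs with Gaussian Weights

**Theorem 4.** In the Gaussian model, the CM strategy achieves $E^*(\delta)=(\delta-\delta^2/4)I$ for every $\delta\in(0,1)$.

*Proof.* Apply Lemma 3 to $\mathcal R(x,y)$ with $F(M)=M$. Let $\Pi'$ be a copy of $\Pi$ which is independent of $(\Sigma,\Pi)$. Put
$$U=\langle\Pi,\Pi'\rangle,\qquad V=\mathbb E[U\mid\Pi']=\langle M,\Pi'\rangle .$$
Since $\mathbb EU^2=\operatorname{avg}_{u,v}\|q_{uv}\|_2^2$, we have $\Psi(\Pi)=I(1-\mathbb EU^2)$.

At a vertex where both $\Pi$ and $\Sigma$ agree with $\Pi'$, they agree with each other. Hence
$$U+\langle\Sigma,\Pi'\rangle\le1+\langle\Sigma,\Pi\rangle\le2-\delta .$$
Multiply by $U\in[0,1]$, and apply Lemma 3 ii) conditionally on $\Pi'$. This gives
$$\mathbb EU^2\le\mathbb E[U(2-\delta-V)]+\epsilon_n=\mathbb E[V(2-\delta-V)]+\epsilon_n\le(1-\delta/2)^2+\epsilon_n .$$
Proposition 1 completes the proof. ∎

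## VIII. Converse Results

Every remote set gives a lower bound on the failure probability. Examples 3 and 2 give the two bounds below.

**Theorem 5.** In both models, every strategy satisfies $P_{\rm fail}\ge e^{-N(E^*(\delta)+o(1))}$. If $\delta<1/2$, every strategy also satisfies $P_{\rm fail}\ge e^{-N(4\delta(1-\delta)c_2+o(1))}$.

*Proof.* Appendix H.

Combining Theorems 2–5 gives the main result.

**Corollary 1 (Reliability Function).** The limit $E(\delta)$ exists and
$$E(\delta)=2\delta(1-\delta)c_2+\delta^2c_4$$
for every finite model with $0<\delta\le1/5$, and for the isomorphism and Gaussian models with $0<\delta<1$. For every finite model, the lower and upper limits in Definition 3 both tend to $c_4$ as $\delta\to1$.

**Remark 1.** In the Gaussian model $\rho$ may depend on $n$, provided that $nI/\log n\to\infty$. Indeed, the losses in the logarithm of the probability in Appendices E and H are $O(Kn\log n+K^2nI+NI/\sqrt K)+o(NI)$ and $O(n\log n+nI+\rho\sqrt{Nn})$, where $K$ is an arbitrary constant. Since $\rho^2\le2I$, we obtain $-\log\min P_{\rm fail}\sim NI(\delta-\delta^2/4)$.

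**Remark 2.** Some restriction on $\delta$ is necessary in the finite model. Let $P(0,1)=P(1,0)=p$ and $P(0,0)=1-2p$. Then $e^{-kc_k}=2(1-p)^k-(1-2p)^k$, so $c_4/c_2\to3$ as $p\to0$. Consequently $E^*(\delta)/c_2\to2\delta+\delta^2$, which exceeds $4\delta(1-\delta)$ when $\delta>2/5$. By Theorem 5, for each $\delta\in(2/5,1/2)$ the exponent $E^*(\delta)$ is not achievable when $p$ is small.

An *ML strategy* is any strategy which outputs a maximizer of $P_\pi(x,y)$.

**Theorem 6.** In both models, for every $\delta\in(0,1)$, every ML strategy satisfies
$$-\frac1N\log P_{\rm fail}\to(2\delta-\delta^2)c_2=E^*(\delta)-\delta^2(c_4-c_2).$$

*Proof.* Appendix I.

Since $c_4>c_2$, ML matching is strictly suboptimal wherever Corollary 1 applies. For Gaussian weights its exponent is $(\delta-\delta^2/2)I$, against the optimal $(\delta-\delta^2/4)I$.

## IX. Conclusion

We have determined the best exponent of the probability of mislabeling a fraction $\delta$ of the vertices. The result covers all $\delta$ for Gaussian weights and for graph isomorphism. For all finite alphabets it covers $\delta\le1/5$ and the limit $\delta\to1$. In these cases the creation of twins is a dominant cause of failure, and center matching is exponentially more reliable than ML matching. For general finite alphabets and $1/5<\delta<1$ we have obtained only bounds. Remark 2 shows that a complete answer there must involve a second cause of failure.

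## Appendix A: Proof of Lemma 1

By nonnegativity of relative entropy, every distribution of $(X^l,Y^l)$ satisfies
$$-lc_l\ge H(X^l,Y^l)+\frac1l\sum_{i,j\in[l]}\mathbb E\log P(X_i,Y_j),\tag{1}$$
with equality for $Q_l$.

Fix $k$ and let $(X^k,Y^k)\sim Q_k$. The $X_i$ are i.i.d. given $Y^k$, and the $Y_j$ are i.i.d. given $X^k$. Extend $X_1,X_2,\dots$ to an infinite sequence which is i.i.d. given $Y^k$. Put
$$J_l=I(X^l;Y^k),\qquad s=H(X_1|Y^k)+H(Y_1|X^k),\qquad\theta=\mathbb E\log P(X_1,Y_1).$$
Equality in (1) reads $-c_k=s+\theta+J_k/k$.

Now test (1) with $X^l$ together with $l$ copies of $Y_1$ which are conditionally independent given $X^l$. Every pair has the distribution of $(X_1,Y_1)$, so
$$-lc_l\ge H(X^l)+lH(Y_1|X^l)+l\theta .$$
We have $H(X^l)=lH(X_1|Y^k)+J_l$. By symmetry among the $Y_j$,
$$kH(Y_1|X^l)\ge H(Y^k|X^l)=kH(Y_1|X^k)+J_k-J_l .$$
Substitution gives $-c_l\ge-c_k+(1-l/k)J_l/l$. Since $X_1,X_2,\dots$ is stationary, $H(X^l)/l$ is nonincreasing, and therefore so is $J_l/l$. It follows that
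$$c_l\le c_k+(l-k)J_k/k^2\qquad\text{for all }l\ge1 .$$
The sequence has a supporting line at each $k$, so it is concave.

If $J_k=0$, then $\prod_{i,j}P(x_i,y_j)^{1/k}$ factors into a function of $x^k$ and a function of $y^k$. Taking constant vectors shows that $P$ is a product, contrary to assumption. Hence $J_k>0$, and taking $l=k-1$ gives strict monotonicity. The last claims follow from concavity and $c_1=0$. ∎

## Appendix B: Proof of Theorem 1

We use Finner's inequality [18]. Let $Y_j$ be independent, and let $f_a\ge0$ depend only on the $Y_j$ with $j$ in a nonempty set $A_a$. If $\theta_a\ge0$ and $\sum_{a:\,j\in A_a}\theta_a\le1$ for each $j$, then $\mathbb E\prod_af_a^{\theta_a}\le\prod_a(\mathbb Ef_a)^{\theta_a}$.

In the finite model, let the $Y_j$ be i.i.d. with distribution $P_Y$. Since the columns of $W$ sum to one,
$$Z(W)=\mathbb E\prod_i\sum_x\prod_jP(x|Y_j)^{W_{ij}} .$$
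Choose optimal decompositions $W_i=\sum_A\lambda_{iA}\mathsf u_A$, and put $b_A=\sum_x\prod_{j\in A}P(x|Y_j)^{1/|A|}$. By Hölder's inequality, the $i$th factor above is at most $\prod_Ab_A^{\lambda_{iA}}$.

Apply Finner's inequality to the functions $b_A^{|A|}$ with weights $\lambda_{iA}/|A|$. The weights covering $j$ sum to $\sum_iW_{ij}=1$, and $\mathbb Eb_A^{|A|}=e^{-|A|c_{|A|}}$. Hence $Z(W)\le\exp\{-\sum_{i,A}\lambda_{iA}c_{|A|}\}$. The claim follows because $c_k$ is increasing.

In the Gaussian model, let $s_i\in[0,1]$ be the singular values of $W$. Gaussian integration gives
$$Z(W)=\prod_i\Big(\frac{1-\rho^2}{1-\rho^2s_i^2}\Big)^{1/2}.$$
In particular $c_k=(1-1/k)I$. By convexity, $-\frac12\log(1-\rho^2s_i^2)\le s_i^2I$. The claim follows from $\sum_is_i^2=\sum_i\|W_i\|_2^2$. ∎

## Appendix C: Proof of Lemma 2

The function $\psi$ is concave and symmetric. It is unchanged by adding points of probability zero.

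i) The distribution $q$ is a mixture of extreme points of the set of distributions bounded by $p$. Up to order, these are $(p,\dots,p,r,0,\dots)$, with $k=\lfloor1/p\rfloor$ entries equal to $p$. Such a vector is a mixture of uniform distributions on $k$ and $k+1$ points. The weights $\lambda$ and $1-\lambda$ satisfy $p=\lambda/k+(1-\lambda)/(k+1)$. So $\psi(q)$ is at least the value at $p$ of the linear interpolation of the points $(1/k,c_{\min(k,4)})$. Now use $c_3\ge(c_2+c_4)/2$.

ii) The pair $(\xi,\xi')$ takes the value $(a,b)$ with probability $\frac14(1+a\mathbb E\xi+b\mathbb E\xi'+ab\mathbb E\xi\xi')$. This is a mixture of the uniform distribution on the four values, with weight $1-s$, and of uniform distributions on two values. For each value of positive probability, draw a representative from $q$ conditioned on that value. Averaging over the representatives writes $q$ as a mixture of uniform distributions on four points and on two points, with total weights $1-s$ and $s$.

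iii) We may assume that the underlying set has at least four points. By linear programming duality, $\psi(q)$ is the minimum of $\sum_ig_iq_i$ over all $g$ whose average on each set $A$ is at least $c_{\min(|A|,4)}$. Such $g$ are nonnegative, and the constraints with $|A|\le4$ imply the others. Truncating $g$ from above at its fourth smallest entry, and then at $4c_4$, preserves these constraints. We may therefore restrict to $g$ with values in $[0,4c_4]$ which are constant outside three coordinates. For these, $|\sum_ig_i(q_i-q_i')|\le12c_4\|q-q'\|_\infty$. ∎

## Appendix D: Proof of Lemma 3

We first show that every doubly substochastic $B$ admits a random partial permutation matrix $\Sigma$ with
$$\mathbb E|\langle A,\Sigma-B\rangle|\le\epsilon_n=O(n^{-1/3}\log n)\quad\text{for all }A\in[-1,1]^{n\times n}.\tag{2}$$
The construction is the merging procedure of [19].

View partial permutation matrices as bipartite matchings. The symmetric difference of two matchings consists of paths and cycles with at most $2n$ edges in total. Delete $O(n^{2/3})$ edges to split it into vertex-disjoint pieces with at most $n^{1/3}$ edges each. Keep the common edges of the two matchings. In each piece, keep the edges of one matching, chosen by an independent fair coin.

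The result is a matching. Its inner product with $A$ has variance $O(n^{-2/3})$, and its mean is within $O(n^{-1/3})$ of the average over the two original matchings.

The matrix $B$ is a mixture of matchings. Draw $2^r$ independent samples from this mixture, where $r=\lceil\log_2n\rceil$, and merge them along a binary tree. Sampling contributes at most $2^{-r/2}$ to (2), and each level of the tree contributes $O(n^{-1/3})$. This proves (2).

Every partial permutation matrix $\Sigma$ extends to a permutation. So we may choose $R(\Sigma)\in\mathcal R$ with $\langle\Sigma,R(\Sigma)\rangle\le1-\delta$.

For a distribution $w$ on $\mathcal R$ with mean $M_w$, consider all distributions of $\Sigma$ which satisfy (2) with $B=F(M_w)$. Let $\Phi(w)$ be the set of resulting distributions of $R(\Sigma)$. This set is nonempty and convex. The graph of $\Phi$ is closed, by compactness and continuity of $F$. By Kakutani's fixed point theorem there is $w\in\Phi(w)$. The corresponding $\Sigma$, with $\Pi=R(\Sigma)$, satisfies i) and ii).

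For iii), let $A_{vj_v}$ be the sign of the $v$th expectation, and let the other entries of $A$ be zero. The average in iii) equals $\mathbb E[\xi\langle A,\Sigma-F(M)\rangle]$, which is at most $\epsilon_n$. ∎

## Appendix E: Proof of Proposition 1

The CM strategy satisfies $P_{\rm fail}\le\sum_{x,y}T(x,y)$. Fix $K$ and a pair $(x,y)$ with $T(x,y)>0$. Draw $K$ independent copies of the random labeling given by the hypothesis.

Their empirical pair distributions satisfy $\mathbb E\|\hat q_{uv}-q_{uv}\|_2\le K^{-1/2}$. The function $\psi$ is $C$-Lipschitz in this norm, with $C=12c_4$ in the finite model and $C=2I$ in the Gaussian model. Hence there are $\pi_1,\dots,\pi_K\in\mathcal R(x,y)$ whose empirical distribution has cost at least
$$E'=E-o(1)-CK^{-1/2}.$$
Call a $K$-tuple in $S_n$ *costly* if its empirical distribution has cost at least $E'$. Since $T(x,y)\le\prod_iP_{\pi_i}(x,y)^{1/K}$,
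$$P_{\rm fail}\le\sum_{\text{costly tuples}}Z(W),\qquad W_{ee'}=\frac1K\,|\{i:\pi_i(e)=e'\}| .$$

The row of $W$ indexed by $\{u,v\}$ has the same nonzero entries as $\hat q_{uv}$, unless $\pi_i(u)=\pi_j(v)$ for some $i,j$. There are at most $K^2n$ such exceptional pairs. Theorem 1 now gives
$$P_{\rm fail}\le(n!)^K\exp\{-NE'+O(CK^2n)\}.$$
Let $n\to\infty$ and then $K\to\infty$. ∎

## Appendix F: Proof of Theorem 2

Let $\mathcal R$ be any $\delta$-remote set. We verify the hypothesis of Proposition 1. Throughout, $p_{uv}$ is the largest entry of $q_{uv}$.

### Part i)

Measure costs in units of $c_2$, and put $\kappa=c_4/c_2-1\in(0,2]$. The target is then $2\delta-\delta^2+\kappa\delta^2$, which is at most $0.44$.

If two elements of $\mathcal R$ are at distance at least $0.26$, a uniform choice between them has cost at least $1-0.74^2>0.44$. We may therefore assume that $\mathcal R$ has diameter at most $0.26$.

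*Step 1: The random labeling.* Apply Lemma 3 with the entrywise map $F(t)=\min(1,(5t-2)^+)$. This map is admissible. Indeed, at most two entries $t,t'$ in a row or column exceed $2/5$, and then $5(t+t')-4\le1$.

Let $j_v$ be a most likely value of $\Pi(v)$. Put $m_v=M_{vj_v}$ and $t_v=1-m_v$, and define
$$\xi_v=2\Pi_{vj_v}-1,\quad\zeta_v=2\Sigma_{vj_v}-1,\quad\mu_v=\mathbb E\xi_v=2m_v-1,\quad b_v=2F(m_v)-1 .$$
Thus $b_v$ is $5\mu_v$ clipped to $[-1,1]$. Let $\eta_v=|\mathbb E\zeta_v-b_v|$ and $\eta_{uv}=|\mathbb E\xi_u(\zeta_v-b_v)|$. By Lemma 3 iii), both have average at most $2\epsilon_n$ over $v$.

Put $\delta'=\delta-\epsilon_n$, which is positive for large $n$. By Lemma 3 i), we can choose numbers $\gamma_v$ such that
$$\min\{1,\Pr(\xi_v=\zeta_v=1)+\eta_v/2\}\le\gamma_v\le1,\qquad\operatorname{avg}_v\gamma_v=1-\delta'.$$
Any two signs satisfy $\Pr(\xi=\zeta=1)\ge\mathbb E(\xi+\zeta)/2$ and $\mathbb E|\xi+\zeta|=4\Pr(\xi=\zeta=1)-\mathbb E(\xi+\zeta)$. Therefore
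$$\gamma_v\ge(\mu_v+b_v)/2,\qquad\mathbb E|\xi_v+\zeta_v|\le4\gamma_v-\mu_v-b_v .\tag{3}$$
Both bounds are trivial when $\gamma_v=1$. Writing $\xi_v=(\xi_v+\zeta_v)-b_v-(\zeta_v-b_v)$, we obtain
$$|\mathbb E\xi_u\xi_v|\le4\gamma_v-\mu_v-b_v+|\mu_u|+\eta_{uv}.\tag{4}$$

Set $z_v=\mu_v^+$, $\ell_v=\gamma_v-z_v$ and $\alpha_v=1-\gamma_v$. By (3),
$$\ell_v\ge\min(2z_v,t_v).\tag{5}$$
Let $s_{uv}=|\mu_u|+|\mu_v|+|\mathbb E\xi_u\xi_v|$. Lemma 2 gives $\Psi(\Pi)\ge\Psi_1+\kappa\Psi_2$, where
$$\Psi_1=1-\operatorname{avg}_{u,v}(2p_{uv}-1)^+,\qquad\Psi_2=\operatorname{avg}_{u,v}\max\{h(p_{uv}),1-s_{uv}\}.$$

*Step 2: A lower bound on $\Psi_1$.* Let $r_{uv}=\Pr(\xi_u=\xi_v=-1)$. If $p_{uv}>1/2$, it is attained at $(j_u,j_v)$, and $m_u,m_v>1/2$. Then
$$2p_{uv}-1=z_uz_v+2(r_{uv}-2t_ut_v)\le z_uz_v+2r_{uv}\min(z_u,z_v),$$
because $r_{uv}\le\min(t_u,t_v)$. By the inequality of arithmetic and geometric means, all pairs satisfy
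$$(2p_{uv}-1)^+\le z_uz_v+r_{uv}\Big(\frac{z_um_v}{m_u}+\frac{z_vm_u}{m_v}\Big).$$
For each $\pi\in\mathcal R$, we have $\operatorname{avg}_vm_v\mathbb 1\{\pi(v)\ne j_v\}\le\mathbb E\,d(\pi,\Pi)\le0.26$. Hence $\operatorname{avg}_vr_{uv}m_v\le0.26\,t_u$.

Let $\bar\ell=\operatorname{avg}_v\ell_v\in[0,1]$, so that $\operatorname{avg}_vz_v=1-\delta'-\bar\ell$. We conclude that
$$\Psi_1\ge2\delta'-\delta'^2+(2-2\delta'-\bar\ell)\bar\ell-0.52\operatorname{avg}_v\frac{z_vt_v}{m_v}.\tag{6}$$
Note that $z_vt_v/m_v\le\min(z_v,t_v)\le\ell_v$. If $\bar\ell\ge0.1$, the last two terms of (6) sum to at least $(1.08-\bar\ell)\bar\ell\ge0.08\ge\kappa\delta'^2$, and we are done.

Assume from now on that $\bar\ell<0.1$. Partition the vertices into
$$\mathcal H=\{\mu_v>1/5\},\qquad\mathcal A=\{|\mu_v|\le1/5\},\qquad\mathcal L=\{\mu_v<-1/5\}.$$
For a set $\mathcal B$ of vertices, write $f(\mathcal B)=\frac1n\sum_{v\in\mathcal B}f_v$ and $\nu(\mathcal B)=|\mathcal B|/n$. Since $\operatorname{avg}_v(1-z_v)\le0.3$ and $1-z_v\ge4/5$ outside $\mathcal H$, we have $\nu(\mathcal H)\ge5/8$.

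On $\mathcal H$, (3) gives $\gamma_v\ge m_v$, so $\ell_v\ge t_v\ge\alpha_v$. On $\mathcal A$, (5) gives $z_v\le\ell_v/2$. Since $2-2\delta'-\bar\ell\ge1.5$, it follows from (6) that
$$\Psi_1\ge2\delta'-\delta'^2+0.98\,\alpha(\mathcal H)+1.24\,\ell(\mathcal A).\tag{7}$$

*Step 3: A lower bound on $\Psi_2$.* All terms of $\Psi_2$ are nonnegative. We count three disjoint sets of pairs.

For $u,v\in\mathcal A$, we have $b_v=5\mu_v$, and (4) gives
$$s_{uv}\le2|\mu_u|+|\mu_v|+4\gamma_v-6\mu_v+\eta_{uv}.$$
Moreover, $1-3|\mu_v|-4\gamma_v+6\mu_v=\alpha_v-3\ell_v-9\mu_v^-$. So the pairs in $\mathcal A^2$ contribute at least
$$\nu(\mathcal A)\big(\alpha(\mathcal A)-3\ell(\mathcal A)-9\mu^-(\mathcal A)\big)^+-2\epsilon_n .$$
We have $\nu(\mathcal A)\ge\alpha(\mathcal A)$ and $\alpha(\mathcal A)=\delta'-\alpha(\mathcal H)-\alpha(\mathcal L)\le1/5$. The contribution is therefore at least
$$\delta'^2-0.4\,\alpha(\mathcal H)-0.4\,\nu(\mathcal L)-0.6\,\ell(\mathcal A)-1.8\,\mu^-(\mathcal A)-2\epsilon_n .$$

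For $u\in\mathcal A$, we have $h(p_{uv})\ge h(m_u)=\frac32\mu_u^-$. The pairs between $\mathcal A$ and $\mathcal H$, in both orders, contribute at least $2\cdot\frac58\cdot\frac32\,\mu^-(\mathcal A)\ge1.8\,\mu^-(\mathcal A)$.

A pair with a vertex in $\mathcal L$ has $h(p_{uv})\ge h(2/5)=0.3$. These pairs contribute at least $0.3\,\nu(\mathcal L)(2-\nu(\mathcal L))\ge0.4\,\nu(\mathcal L)$, since $\nu(\mathcal L)\le3/8$.

Adding the three contributions gives
$$\Psi_2\ge\delta'^2-0.4\,\alpha(\mathcal H)-0.6\,\ell(\mathcal A)-2\epsilon_n .\tag{8}$$
Since $\kappa\le2$, (7) and (8) yield $\Psi(\Pi)\ge2\delta'-\delta'^2+\kappa\delta'^2-4\epsilon_n$, as required.

### Part ii)

Apply Lemma 3 with $F(M)=M$. Define
$$g_v=\Pr(\Sigma_{v\Pi(v)}=1),\qquad\eta_{uv}=\sum_{i:\,M_{ui}>1/4}\max_j\big|\mathbb E[\Pi_{ui}(\Sigma_{vj}-M_{vj})]\big|.$$
Then $\operatorname{avg}_vg_v\le1-\delta$. The sum has at most three terms, so $\operatorname{avg}_v\eta_{uv}\le3\epsilon_n$.

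Suppose that $p_{uv}>1/4$ is attained at $(i,j)$, so that $M_{ui},M_{vj}>1/4$. From $\Pi_{vj}\le1-\Sigma_{vj}+\Sigma_{v\Pi(v)}$ we obtain
$$p_{uv}\le M_{ui}(1-M_{vj})+g_v+\eta_{uv}.$$
The same bound holds with $(u,i)$ and $(v,j)$ exchanged. The product of $M_{ui}(1-M_{vj})$ and $M_{vj}(1-M_{ui})$ is at most $1/16$, so one of them is at most $1/4$. Hence
$$\operatorname{avg}_{u,v}(p_{uv}-1/4)^+\le2(1-\delta)+6\epsilon_n .$$
Lemma 2 i) implies $\psi(q_{uv})\ge c_4(1-6(p_{uv}-1/4)^+)$. Averaging over pairs proves the claim. ∎

## Appendix G: Proof of Theorem 3

All isomorphisms between the two graphs have the same likelihood, and all other labelings have likelihood zero. If $T(x,y)>0$, the set $\mathcal R(x,y)$ is therefore a coset. After relabeling we may assume that it is a group $\Gamma$. Let $\Pi$ be uniform on $\Gamma$. Then $q_{uv}$ is uniform on $k_{uv}=[\Gamma:\Gamma_u\cap\Gamma_v]$ points, where $\Gamma_u$ is the stabilizer of $u$.

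Define $\kappa$ and measure costs as in Appendix F, part i). Jensen's inequality gives $\sum_xP_X(x)^4\ge(\sum_xP_X(x)^2)^3$, so $\kappa\le1/2$.

Let $z$ be the fraction of vertices fixed by $\Gamma$. Sort the orbits of sizes 2 and 3 into classes, placing two orbits together when the actions of $\Gamma$ on them are isomorphic. Call a class *large* if it has at least $\sqrt n$ vertices. Let $\beta_k$ be the fraction of vertices in large classes with orbit size $k$.

We construct a labeling $\sigma$ as follows. In a large class with $r$ orbits of size $k$, identify the orbits with $\mathbb Z_k$ so that each element of $\Gamma$ acts in the same way on all of them. Let $\sigma$ use each of the $k$ cyclic shifts on $\lfloor r/k\rfloor$ orbits. Let $\sigma$ be the identity on all remaining vertices.

Any permutation of $\mathbb Z_k$ agrees with the $k$ shifts at $k$ points in total. So every element of $\Gamma$ agrees with $\sigma$ on at least $r-2$ vertices of the class. With $\gamma=1-\delta$, remoteness implies
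$$z\le\gamma,\qquad z+\beta_2/2+\beta_3/3\le\gamma+2/\sqrt n .$$

Suppose that neither $u$ nor $v$ is fixed and that $k_{uv}\le3$. Both orbit sizes divide $k_{uv}$, so $\Gamma_u=\Gamma_v$, and $u,v$ lie in the same class. Pairs within classes which are not large form a fraction at most $n^{-1/2}$ of all pairs. Using $c_4-c_3\le(c_4-c_2)/2$, we obtain
$$\begin{aligned}1+\kappa-\Psi(\Pi)&\le(1+\kappa)z^2+2\kappa z(1-z)+\kappa\beta_2+\kappa\beta_3/2+o(1)\\&=(1-\kappa)z^2+\kappa(2z+\beta_2+\beta_3/2)+o(1)\\&\le(1-\kappa)\gamma^2+2\kappa\gamma+o(1).\end{aligned}$$
Equivalently, $\Psi(\Pi)\ge2\delta-\delta^2+\kappa\delta^2-o(1)$. Proposition 1 completes the proof. ∎

## Appendix H: Proof of Theorem 5

Let $\Gamma\le S_n$ have at most $2^n$ elements, and suppose that the orbit of each pair $e$ has size $k_e\le4$. Write
$$\prod_{\pi\in\Gamma}P_\pi^{1/|\Gamma|}=ZQ,$$
where $Q$ is a probability distribution. Under $Q$ the orbits are independent, and an orbit of size $k$ has distribution $Q_k$. Moreover, $Z=\exp\{-\sum_ec_{k_e}\}$.

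We claim that every event $\mathcal B$ with $Q(\mathcal B)\ge1/2$ satisfies
$$\sum_{(x,y)\in\mathcal B}\min_{\pi\in\Gamma}P_\pi(x,y)\ge\exp\Big\{-\sum_ec_{k_e}-o(N)\Big\}.\tag{9}$$
On the support of $Q$, put $L_\pi=\log(P_\pi/ZQ)$ and $L=-\min_{\pi\in\Gamma}L_\pi$. The $L_\pi$ average to zero over $\Gamma$, so $L\ge0$.

In the finite model, each $L_\pi$ is a sum of independent bounded terms, one for each orbit. These terms are centered, since all pairs $(X_i,Y_j)$ have the same distribution under $Q_k$. The sub-Gaussian maximal inequality gives $\mathbb E_QL=O(\sqrt{Nn})$.

In the Gaussian model, let $\tilde x,\tilde y$ be obtained from $x,y$ by subtracting orbit averages. Then
$$L_\pi=\frac\rho{1-\rho^2}\sum_e\tilde x_e\tilde y_{\pi(e)} .$$
Under $Q$, the vectors $\tilde x$ and $\tilde y$ are independent centered Gaussian vectors, each with covariance $1-\rho^2$ times a projection. Conditioning on $\tilde y$ gives $\mathbb E_QL\le\rho\sqrt{2N\log|\Gamma|}$.

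In both models, Markov's inequality shows that the left side of (9) is at least $\frac14Z\exp\{-4\mathbb E_QL\}$. This proves the claim.

If $\Gamma$ is $\delta$-remote, then whatever the output is, some element of $\Gamma$ lies at distance at least $\delta$ from it. Hence
$$P_{\rm fail}\ge\frac1{n!}\sum_{x,y}\min_{\pi\in\Gamma}P_\pi(x,y).$$

Take the group of Example 3. Apart from $O(n)$ pairs, $k_e$ equals 1, 2 or 4 according as $e$ contains zero, one or two twins. So $\sum_ec_{k_e}=NE^*(\delta)+O(n)$, and (9) gives the first bound.

For the second bound, take $\Gamma=\{\mathrm{id},\tau\}$, where $\tau$ is a product of $\lceil\delta n\rceil$ disjoint transpositions. This group is $\delta$-remote by Example 2, and $\sum_ec_{k_e}=4\delta(1-\delta)c_2N+O(n)$. ∎

## Appendix I: Proof of Theorem 6

*Achievability.* If $d(\pi,\sigma)\ge\delta$, then $\pi(e)\ne\sigma(e)$ for at least $(2\delta-\delta^2)N-O(n)$ pairs. By Theorem 1, the probability under $P_\pi$ that $P_\sigma\ge P_\pi$ is at most
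$$\sum_{x,y}\sqrt{P_\pi P_\sigma}\le\exp\{-(2\delta-\delta^2)c_2N+O(n)\}.$$
A union bound over $\sigma$ costs only a factor $n!$.

*Converse.* Fix $0<\eta<1-\delta$. Let $\tau$ be a product of $\lceil(\delta+\eta)n/2\rceil$ disjoint transpositions. Let $Q$ be the distribution of Appendix H for $\Gamma=\{\mathrm{id},\tau\}$. Let $\mathcal B$ be the event that every maximizer of the likelihood is within distance $\eta$ of $\Gamma$.

On $\mathcal B$, any ML output is at distance at least $\delta$ from one element of $\Gamma$. If $Q(\mathcal B)\to1$, then (9) bounds the exponent above by $(1-(1-\delta-\eta)^2)c_2$, and we may let $\eta\to0$. It remains to prove that $Q(\mathcal B)\to1$.

Fix $\sigma$ at distance greater than $\eta$ from both elements of $\Gamma$. Call $e$ *displaced* if $\sigma(e)\notin\{e,\tau(e)\}$. Apart from $O(n)$ exceptions, $\{u,v\}$ is displaced whenever $\sigma(u)\ne u$ and $\sigma(v)\ne\tau(v)$. So there are at least $\eta^2n^2/2-O(n)$ displaced pairs.

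Consider first the finite model. For $k\in\{1,2\}$, let $a_k=H(X_1)$, $b_k=H(Y_1)$ and $\theta_k=\mathbb E\log P(X_1,Y_1)$, all under $Q_k$. Appendix A shows that $X^k$ and $Y^k$ are dependent under $Q_k$. Equality in (1) therefore gives
$$a_k+b_k+\theta_k>-c_k\ge-c_2 .\tag{10}$$
Now let $X$ and $Y$ be independent, with the single-letter marginals of $Q_k$ and $Q_l$ respectively, where $k,l\in\{1,2\}$. Applying (1) to two independent copies of each gives
$$a_k+b_l+\mathbb Ef(X,Y)\le-c_2\tag{11}$$
for $f=\log P$. Replace any value $-\infty$ of $f$ by a negative constant so large in magnitude that (11) still holds. Then $f$ is bounded and $f\ge\log P$.

Put $D_\sigma=\sum_e[f(x_e,y_{\sigma(e)})-f(x_e,y_e)]$. On the support of $Q$, the inequality $P_\sigma\ge P_{\rm id}$ implies $D_\sigma\ge0$.

Add $b_{k_{\sigma(e)}}-b_{k_e}$ to the term of $D_\sigma$ indexed by $e$, which does not change the sum. A term with $e$ not displaced has mean zero under $Q$. For displaced $e$, the variables $x_e$ and $y_{\sigma(e)}$ are independent, so by (10) and (11) the mean is at most a negative constant. Hence $\mathbb E_QD_\sigma\le-\Omega(n^2)$. Changing one orbit changes $D_\sigma$ by $O(1)$. The bounded differences inequality gives $Q(D_\sigma\ge0)\le e^{-\Omega(n^2)}$.

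In the Gaussian model, take $f(x,y)=xy$ in the definition of $D_\sigma$. Under $Q$, the mean of $x_ey_{e'}$ is $\rho/k_e$ within an orbit and zero across orbits. Again $\mathbb E_QD_\sigma\le-\Omega(n^2)$. The variable $D_\sigma$ is a quadratic form of bounded operator norm in $2N$ independent standard normal variables. By the Hanson–Wright inequality [20], such a form deviates from its mean by $t$ with probability at most $2e^{-c\min(t^2/N,\,t)}$, for a constant $c>0$. The same bound on $Q(D_\sigma\ge0)$ follows.

A union bound over the at most $n!$ choices of $\sigma$ gives $Q(\mathcal B)\to1$. ∎
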